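# The exact rate of recursive and extrapolated Bernstein estimators for analytic and Gevrey densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive Bernstein density estimator of Slaoui and Jmaei has mean integrated squared error of order $n^{-8/9}$. We determine the best rate that estimators of this type can reach when the stepsizes and the orders are unrestricted. For analytic densities, if each observation is smoothed with at most $q$ Bernstein kernels, the rate is
$$\frac{(\log n)^{3/2}}{n\sqrt{\min(q,\log\log n)}},$$
uniformly in $q$. A single Robbins–Monro recursion with stepsizes of both signs attains it at all sample sizes. The lower bound also covers non-recursive estimators, so no linear combination of Vitale's estimators, however long, attains the minimax rate $(\log n)/n$. The loss relative to the minimax rate is the same on every Gevrey class.

## 1 Introduction

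Kernel density estimators lose accuracy near the ends of a bounded support, and the Bernstein estimator of Vitale (1975) is a standard remedy; see Ouimet (2021) for a survey. Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on $[0,1]$. Put $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$ and
$$T_m(x,y)=m\sum_{k=0}^{m-1}\mathbb I\Big\{\frac km<y\le\frac{k+1}m\Big\}\,b_k(m-1,x).$$
Vitale's estimator of order $m$ is $n^{-1}\sum_{k\le n}T_m(x,X_k)$. Its optimal mean integrated squared error ($MISE$) is of order $n^{-4/5}$. Leblanc (2010) replaced $T_m$ by $2T_m-T_{m/2}$ and obtained $n^{-8/9}$, and Igarashi and Kakizawa (2014) studied other pairs of orders.

Slaoui and Jmaei (2019) inserted Leblanc's kernel into the scheme of Robbins and Monro (1951),
$$f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n(x,X_n),\tag{1}$$
by taking
$$Z_n=2T_{m_n}-T_{m_n/2}.\tag{2}$$
With the best positive, regularly varying stepsizes $(\gamma_n)$ and orders $(m_n)$, their asymptotic $MISE$ is about $1.04$ times that of Leblanc's estimator.

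This scheme mixes orders in two ways. Each observation is smoothed at two orders, and different observations are smoothed at different orders. Only the first mechanism is used to cancel bias. We therefore ask: *if both are used as well as possible, what is the best rate for very smooth densities, and how does it depend on the number $q$ of orders spent on each observation?*

We answer this up to constants. With suitable stepsizes and orders, the estimator (1)–(2) itself has risk $O((\log n)^{3/2}/n)$ on analytic classes, and no choice does better. Using $q$ orders per observation divides the optimal risk by $\sqrt q$ until $q$ reaches $\log\log n$. Further orders bring nothing, and the minimax rate is never attained.

Bias cancellation by linear combinations goes back to Butzer (1953) for Bernstein polynomials and to Schucany and Sommers (1977) for kernel estimators. Ditzian and Totik (1987) and Jiao, Han and Weissman (2017) treat a fixed number of Bernstein polynomials. Ascoli (2018) considers a growing number of Gaussian kernels, without tracking the effect of that number on the variance. Guan (2016) and Wang and Guan (2019) report nearly parametric rates for Bernstein mixtures fitted by likelihood, which are nonlinear in the data. We know of no earlier lower bound covering arbitrary combinations of Vitale's estimators.

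Our construction borrows two ideas. Stable extrapolation from reciprocals of integers placed like Chebyshev nodes appears in Low, Kliuchnikov and Wiebe (2019) and in Mohammadipour and Li (2025). Allocating independent observations in proportion to the absolute extrapolation weights is due to Hoel and Levine (1964).

Section 2 fixes the notation and Section 3 states the results. Section 4 specializes them to analytic densities, and Section 5 concludes. All proofs are in Appendix A.

## 2 Assumptions and Notations

**Definition 1.** Fix $\beta\in(0,1]$, $\sigma>0$ and $A>1$. The class $\mathcal F$ consists of the densities $f$ on $[0,1]$ such that

- (A1) $\|f\|_\infty\le A$;
- (A2) for every integer $N\ge0$, some polynomial $P$ of degree at most $N$ satisfies $\|f-P\|_\infty\le Ae^{-\sigma N^\beta}$.

Every density analytic in a neighbourhood of $[0,1]$ belongs to such a class with $\beta=1$. The values $\beta<1$ correspond to Gevrey smoothness of order $1/\beta$.

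**Definition 2.** Let $q\in\{1,2,\ldots\}\cup\{\infty\}$. A *kernel of width $q$* is a finite real combination $K=\sum_{m\ge1}c_mT_m$ with at most $q$ nonzero coefficients. We write $\mathcal L_n(q)$ for the set of estimators
$$\hat f(x)=g(x)+\sum_{k=1}^nK_k(x,X_k),\tag{3}$$
where $g\in L^2[0,1]$ and the kernels $K_1,\ldots,K_n$ of width $q$ are nonrandom.

The kernels in (3) may depend on $n$ and $\mathcal F$, and neither their orders nor their coefficients are bounded. The estimator (1)–(2) belongs to $\mathcal L_n(2)$ for any nonrandom stepsizes, even orders and initial value $f_0\in L^2[0,1]$. Every linear combination of Vitale's estimators belongs to $\mathcal L_n(\infty)$.

For $n\ge16$ we set
$$\mathcal R(\hat f)=\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2,\qquad r_n(q)=\frac{(\log n)^{1/\beta+1/2}}{n\sqrt{\min(q,\log\log n)}}.$$
The norm of $L^2([0,1]^2)$ is written $\|\cdot\|$. For $K=\sum c_mT_m$ we put $K^\circ=\sum c_m(T_m-1)$. Then $\|K^\circ\|^2=\int_0^1Var[K(x,X_1)]\,dx$ when $X_1$ is uniform. Positive constants $c,C,c_1,C_1,\ldots$ depend only on $(\beta,\sigma,A)$, and never on $n$ or $q$.

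## 3 Main results

### 3.1 Nonnegative stepsizes

With stepsizes in $[0,1]$, dropping regular variation does not improve the rate.

**Proposition 1.** *For any $\gamma_1,\ldots,\gamma_n\in[0,1]$ and any even orders $m_1,\ldots,m_n$, the estimator (1)–(2) satisfies $\mathcal R(f_n)\ge cn^{-8/9}$.*

### 3.2 Stepsizes of both signs

Negative stepsizes let the recursion cancel bias across observations.

**Theorem 1.**

1. *For every $q$ there are real stepsizes with $|\gamma_n|\le5/n$, and kernels $Z_n$ of width $q$ whose coefficients sum to one, such that the recursion (1) satisfies*
$$\mathcal R(f_n)\le C\,r_n(q)\qquad\text{for all }n\ge16.$$
2. *There are real stepsizes with $|\gamma_n|\le5/n$ and even orders $(m_n)$ such that the estimator (1)–(2) satisfies $\mathcal R(f_n)\le C(\log n)^{1/\beta+1/2}/n$ for all $n\ge16$.*

These sequences are fixed in advance and do not depend on the final sample size. Each $f_n$ integrates to one.

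### 3.3 Optimality

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $(\beta,\sigma,A)$, such that for all $n\ge n_0$, all $q$ and all $\hat f\in\mathcal L_n(q)$,*
$$\mathcal R(\hat f)\ge c\,r_n(q).$$

The threshold $\log\log n$ comes from the following arithmetic fact. It limits the cancellation between the fluctuations of kernels of different orders.

**Proposition 2.** *For every finite combination $K=\sum c_mT_m$ and every $m\ge2$, we have $|c_m|\le3m\|K^\circ\|$.*

**Corollary 1.** *As $n\to\infty$, uniformly in $q$,*
$$\inf_{\hat f\in\mathcal L_n(q)}\mathcal R(\hat f)\asymp r_n(q),\qquad\text{whereas}\qquad\inf_{\text{all }\hat f}\mathcal R(\hat f)\asymp\frac{(\log n)^{1/\beta}}n.$$
*The ratio of the two is of order $\sqrt{\log n/\min(q,\log\log n)}$ for every $\beta$.*

**Remark 1.** The obstruction for $q=\infty$ is due to the binning in $T_m$. The unbinned Bernstein–Durrmeyer kernel $(m+1)\sum_kb_k(m,x)b_k(m,y)$ is diagonal in the Legendre basis, with nonzero eigenvalues exactly in degrees $0,\ldots,m$ (Derriennic, 1981). Its linear combinations therefore include the Legendre projection kernels, which attain the minimax rate.

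## 4 Applications

For analytic densities ($\beta=1$), the results compare as follows.

| Estimators | Best order of the maximal $MISE$ |
|---|---|
| (1)–(2) with stepsizes in $[0,1]$, including Leblanc's estimator | at least $n^{-8/9}$ |
| (1)–(2) with real stepsizes | $(\log n)^{3/2}/n$ |
| Width $q\le\log\log n$ | $(\log n)^{3/2}/(n\sqrt q)$ |
| Unrestricted width, recursive or not | $(\log n)^{3/2}/(n\sqrt{\log\log n})$ |
| All estimators | $(\log n)/n$ |

In particular, with the same two-term kernel, the recursive estimator can beat its non-recursive counterpart by a power of $n$.

**Computational cost.** Up to time $n$, the recursions of Theorem 1 use orders $O((\log n)^{1+2/\beta})$. For analytic densities the current estimate is thus a polynomial of degree $O((\log n)^3)$, compared with order $n^{2/9}$ in Slaoui and Jmaei (2019). The stepsizes and orders come from linear programs that do not involve the data.

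## 5 Conclusion

We have found the order of the smallest risk attainable with $q$ of Vitale's kernels per observation, for every $q$, and a Robbins–Monro recursion attains it. The results concern nonrandom coefficients and a known smoothness class. The constants in our construction are large, so we make no claim about moderate sample sizes. As with Leblanc's estimator, the estimates may take negative values.

## Appendix A. Proofs

Let $B_mG(x)=\sum_kG(k/m)b_k(m,x)$ and $V_mg=\int_0^1T_m(\cdot,y)g(y)\,dy$. Then $V_mg=(B_mG)'$ when $G'=g$. The kernel $T_m$ is nonnegative and integrates to one in each variable, so $V_m1=1$ and $\|V_mg\|_\infty\le\|g\|_\infty$.

The operator $B_m$ does not raise degrees. On a polynomial of degree $j+1$, it multiplies the leading coefficient by
$$\lambda_j(m)=\prod_{l=1}^j(1-l/m)$$
(see Cooper and Waldron, 2000). Let $(L_j)$ be the orthonormal Legendre polynomials on $[0,1]$, for which $\|L_j\|_\infty=\sqrt{2j+1}$. It follows that $\langle V_mL_j,L_j\rangle=\lambda_j(m)$.

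For $K=\sum c_mT_m$ put $\phi_K(j)=\sum c_m\lambda_j(m)$. Bessel's inequality for the system $L_j(x)L_j(y)$, $j\ge1$, gives
$$\sum_{j\ge1}\phi_K(j)^2\le\|K^\circ\|^2.\tag{4}$$

**Lemma 1.** *If the estimator (3) satisfies $\mathcal R(\hat f)\le r$ and $K=\sum_kK_k$, then*
$$\sum_k\|K_k^\circ\|^2\le r,\qquad|\phi_K(j)-1|\le C\sqrt{jr}\,e^{\sigma j^\beta}\quad(j\ge1).$$

*Proof.* The first sum is the integrated variance at $f=1\in\mathcal F$. Let $\epsilon_j=\min(1,A-1)e^{-\sigma j^\beta}/\sqrt{2j+1}$, so that $1+\epsilon_jL_j\in\mathcal F$. The biases at $1+\epsilon_jL_j$ and at $1$ have $L^2$ norm at most $\sqrt r$. Their difference has inner product $\epsilon_j(\phi_K(j)-1)$ with $L_j$. ∎

### A.1 Proof of Proposition 1

Here $K_k=w_k(2T_{m_k}-T_{m_k/2})$, where $w_k=\gamma_k\prod_{k<i\le n}(1-\gamma_i)\ge0$ and $\sum w_k\le1$. For even $m$ we have $2\lambda_2(m)-\lambda_2(m/2)=1-4m^{-2}$. We also have $2\lambda_j(m)-\lambda_j(m/2)\ge\lambda_j(m)\ge1/2$ whenever $j(j+1)\le m$. With $r=\mathcal R(f_n)$, Lemma 1 and (4) give
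$$1-\sum w_k+4\sum w_km_k^{-2}\le C_0\sqrt r,\qquad\sum w_k^2\sqrt{m_k}\le Cr.$$
In particular $r>0$, and we may assume $C_0\sqrt r\le1/2$. Then $\sum w_k\ge1/2$, while the indices with $m_k^2\le(C_0\sqrt r)^{-1}$ have total weight at most $1/4$. The Cauchy–Schwarz inequality on the remaining indices gives $Cr\ge(C_0\sqrt r)^{-1/4}/(16n)$. Hence $r^{9/8}\ge c/n$. ∎

### A.2 Proof of Theorem 1

We first build an extrapolation rule and then spread it over blocks of observations. Write $v=x(1-x)$.

**Lemma 2.** *Let $G$ be a polynomial of degree at most $D$, with $D\ge1$. There are finitely many polynomials $G_i$ of degree at most $D$, with $G_0=G$, such that $B_mG=\sum_im^{-i}G_i$ for all $m\ge1$ and*
$$\Big\|\sum_ih^iG_i\Big\|_\infty\le11e^{32D^2|h|}\|G\|_\infty\qquad(h\in\mathbb C).$$

*Proof.* Let $\kappa(u)=\log(1-x+xe^u)-xu$, and expand
$$\exp(\kappa(sh)/h)=\sum_j\pi_j(x,h)s^j.$$
Each $\pi_j$ is a polynomial in $(x,h)$, with $\pi_0=1$ and $\pi_j(x,0)=0$ for $j\ge1$. Moreover, $j!\,\pi_j(x,1/m)$ is the $j$th central moment of $\mathrm{Bin}(m,x)/m$.

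Define $\sum_ih^iG_i(x)=\sum_{j\le D}\pi_j(x,h)G^{(j)}(x)$. By Taylor's formula this equals $B_mG(x)$ at $h=1/m$. Its degree in $x$ is at most $D$ for infinitely many $h$, so each $G_i$ has degree at most $D$.

For the bound, assume $\|G\|_\infty=1$, $0<x<1$ and $h\ne0$. For $|u|\le1/2$ we have $|\kappa''(u)|=v|e^u|/|1-x+xe^u|^2\le14v$, hence $|\kappa(u)|\le7v|u|^2$. Cauchy's estimate gives
$$|\pi_j(x,h)|\le s^{-j}e^{7vs^2|h|}\qquad\big(0<s\le1/(2|h|)\big).$$

Bernstein's inequality on ellipses states that $|G(z)|\le e^{D\xi}$, where $\xi\ge0$ and $\cosh\xi=|z|+|1-z|$. On the circle $|z-x|=r$ we have $\cosh\xi\le1+2r$. Adding $|z|\le(|z|^2+x^2)/(2x)$ to the analogous bound for $|1-z|$ also gives $\cosh\xi\le1+r^2/(2v)$. Therefore
$$|G^{(j)}(x)|\le j!\,r^{-j}\exp\big(D\min(r/\sqrt v,2\sqrt r)\big).$$

For $j\ge1$ take $s=\min(2D/\sqrt v,1/(2|h|))$ and $r=j/s$. Then $7vs^2|h|\le28D^2|h|$. If $s=2D/\sqrt v$, then $Dr/\sqrt v=j/2$. Otherwise $2D\sqrt r=2D\sqrt{2j|h|}\le j/2+4D^2|h|$. Since $j!/j^j\le2^{1-j}$, we obtain
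$$|\pi_j(x,h)G^{(j)}(x)|\le2(\sqrt e/2)^je^{32D^2|h|}.$$
Summing over $j$ proves the lemma. ∎

The next proof adapts the grid argument of Ehlich and Zeller (1964) to the points $1/m$.

**Lemma 3.** *Let $d\ge1$ and $0<H\le1/(200d)$, and let $M\ge100d/H$ be an integer. Suppose that $P$ has degree at most $d$ and $|P(1/m)|\le1$ for all integers $m\in[1/H,M]$. Then*
$$|P(1/M+Hy)|\le2e^{30d\sqrt{|y|}}\qquad(y\in\mathbb C,\ |y|\le1/2).$$

*Proof.* Assume $P\ne0$. Let $\Phi(y)=P(1/M+Hy)(1-y)^{7d}$, and let $\Lambda=|\Phi(y^*)|$ be the maximum of $|\Phi|$ on $[0,1]$.

On $[0,1/4]$ we have $|P(1/M+Hy)|\le\Lambda(4/3)^{7d}$. By the extremal growth of Chebyshev polynomials, this bound holds on $[0,1]$ after multiplication by $14^d$. On $[1/2,1]$ it follows that $|\Phi|\le\Lambda(14(2/3)^7)^d<\Lambda$. Thus $y^*<1/2$.

Put $h^*=1/M+Hy^*\le H$ and $m=\lceil1/h^*\rceil\in[1/H,M]$. Write $1/m=1/M+Hy'$. Then $0\le y'\le y^*$ and $y^*-y'\le h^{*2}/H$.

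- If $Hy^*\ge1/M$, then $\sqrt{y^*}-\sqrt{y'}\le(y^*-y')/\sqrt{y^*}\le4H$.
- Otherwise $\sqrt{y^*}-\sqrt{y'}\le\sqrt{y^*-y'}\le2/(M\sqrt H)$.

Both bounds are at most $1/(50d)$. With $y=\sin^2\theta$ and $\theta\in[0,\pi/4]$, the corresponding angles differ by at most $\sqrt2/(50d)$.

Now $\Phi(\sin^2\theta)$ is a trigonometric polynomial of degree at most $16d$. Bernstein's inequality gives $\Lambda\le1+16\sqrt2\,\Lambda/50$, so $\Lambda\le2$. For complex $\theta$ we deduce $|\Phi(y)|\le2e^{16d|\operatorname{Im}\theta|}$, and $|\operatorname{Im}\theta|\le|\sin\theta|=\sqrt{|y|}$. Finally, $|1-y|^{-7d}\le e^{14d\sqrt{|y|}}$ for $|y|\le1/2$. ∎

**Lemma 4.** *Let $m_1,\ldots,m_p\ge2$ be distinct integers, and let $\nu_i=\prod_{l\ne i}m_i/(m_i-m_l)$ be the Lagrange weights for extrapolation from the nodes $1/m_i$ to $0$. Then*
$$\Big\|\sum\nu_iT_{m_i}\Big\|\le C\Big(\sum m_i\Big)^{1/4}+C\sum|\nu_i|\sqrt{\log m_i}.$$
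*In particular, $\|T_m\|\le Cm^{1/4}$.*

*Proof.* Let $\varphi_w$ be the centred normal density with variance $w$. Put $\Gamma_m(x,y)=\varphi_{v/m}(y-x)$ for $y\in\mathbb R$, and extend $T_m(x,\cdot)$ by zero. With $w=(m-1)v$, we use the local limit theorem
$$\sup_{k\in\mathbb Z}|b_k(m-1,x)-\varphi_w(k-(m-1)x)|\le C/w.$$
It follows by Fourier inversion, because on $[-\pi,\pi]$ the two centred characteristic functions differ by at most $Cw|u|^3e^{-2wu^2/\pi^2}$.

If $k<my\le k+1$, then $k-(m-1)x$ is within $1$ of $m(y-x)$. Shifting the argument of $\varphi_w$ by at most $1$, and replacing $w$ by $mv$, changes its value by at most $C/w$. Hence $|T_m-\Gamma_m|\le C/v$. When $v\le1/m$, both kernels are also at most $\sqrt{m/v}$. Since both are probability densities in $y$,
$$\int_0^1\!\int_{\mathbb R}(T_m-\Gamma_m)^2\,dy\,dx\le C\int_0^1\min\big(1/v,\sqrt{m/v}\big)\,dx\le C\log m.$$

If $E_1,\ldots,E_p$ are independent standard exponential variables, the formula for the hypoexponential law gives, for $u>0$,
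$$0\le\sum\nu_ie^{-u/m_i}=\mathbb P\Big(\sum m_iE_i>u\Big)\le\min\Big(1,\frac{\sum m_i}u\Big).$$
At $u=v\omega^2/2$, this sum is the modulus of the Fourier transform of $\sum\nu_i\Gamma_{m_i}(x,\cdot)$ at $\omega$. By Plancherel's theorem, that function has squared norm at most $C(\sum m_i/v)^{1/2}$. Integrate over $x$ and apply the triangle inequality. ∎

**The extrapolation rule.** For an integer $d\ge404$, set
$$p=\min\big(q,\lfloor(\log d)/6\rfloor\big)\ge1,\qquad H=d^{1-2/\beta}/1600.$$
Let $M$ be the least multiple of $p$ with $M\ge5000d^2/(p^2H)$. Since $p^2\le d$, Lemma 3 applies and $M\ge d^2$.

Take $m_i=M(1+i/p)$ for $1\le i\le p$, and let $J=\sum\nu_iT_{m_i}$. This kernel has width $q$, and $\sum\nu_i=1$. Moreover,
$$\sum|\nu_i|\le\sum_{i=1}^p\frac{(2p)^{p-1}}{(i-1)!\,(p-i)!}\le(4e)^p\le d^{2/5}\le M^{1/5}.$$
Lemma 4 therefore gives
$$\|J\|^2+\max_{m\le4M}\|T_m\|^2\le C\sqrt{pM}\le\frac{Cd^{1/\beta+1/2}}{\sqrt{\min(q,\log d)}}.\tag{5}$$

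For $P$ as in Lemma 3, Hermite's remainder formula reads
$$P(0)-\sum\nu_iP(1/m_i)=\frac1{2\pi\mathrm i}\oint_{|z|=4/M}\frac{P(z)}z\prod_{i=1}^p\frac{-1/m_i}{z-1/m_i}\,dz.$$
On the contour, the product has modulus at most $3^{-p}$, and $|P(z)|\le2\exp(30d\sqrt{5/(MH)})\le2e^p$. The remainder thus has modulus at most $2$.

By the Hahn–Banach theorem there are real numbers $\eta_m$, indexed by the integers $m\in[1/H,M]$, with $\sum|\eta_m|\le2$ and
$$P(0)=\sum\nu_iP(1/m_i)+\sum\eta_mP(1/m)\qquad(\deg P\le d).\tag{6}$$
Minimizing $\sum|\eta_m|$ under these $d+1$ linear constraints is a linear program. We choose a basic optimal solution, which has at most $d+1$ nonzero entries. Taking $P=1$ shows that $\sum\eta_m=0$.

**Bias of the rule.** Write $J+\sum\eta_mT_m=\sum c_mT_m$. Then $\sum|c_m|\le d$, and all orders used are at least $1/H$. We claim that
$$\sup_{f\in\mathcal F}\Big\|\sum c_mV_mf-f\Big\|_\infty\le Ce^{-c_1d}.\tag{7}$$
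Choose $P$ of degree at most $N=\lceil d^{1/\beta}\rceil$ with $\|f-P\|_\infty\le Ae^{-\sigma d}$. The difference $f-P$ contributes at most $(d+1)Ae^{-\sigma d}$ to (7).

Apply Lemma 2 to $G(x)=\int_0^xP$ with $D=N+1\le3d^{1/\beta}$. We have $\|G\|_\infty\le2A$ and $32D^2eH\le d/2$. Cauchy's estimate on $|h|=eH$ gives $\|G_i\|_\infty\le Ce^{d/2}(eH)^{-i}$, so
$$\sum_{i>d}H^i\|G_i\|_\infty\le Ce^{-d/2}.$$
By (6), the terms with $1\le i\le d$ cancel in $\sum c_mB_mG$. Hence $\|\sum c_mB_mG-G\|_\infty\le Cde^{-d/2}$. This difference is a polynomial of degree at most $D$, so Markov's inequality bounds its derivative $\sum c_mV_mP-P$ by $CD^2de^{-d/2}$. This proves (7).

**The recursion.** Split the time axis into consecutive blocks. A block starting at time $k$ uses the rule with $d=404+\lceil c_1^{-1}\log k\rceil$. Each observation in it receives a kernel $Z$ and a weight $u$, in the following order.

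- The first $d$ observations receive $Z=J$ and $u=1$.
- For each $m$ with $\eta_m\ne0$, the next $\lceil d|\eta_m|\rceil$ observations receive $Z=T_m$ and $u=d\eta_m/\lceil d|\eta_m|\rceil$. The orders with $\eta_m>0$ are treated first.

All weights lie in $[-1,1]$. The block has length at most $4d+1\le5d$ and total weight $d$, and its first $i$ weights sum to at least $\min(i,d)\ge i/5$. Therefore $U_n=\sum_{k\le n}u_k\ge n/5$.

Set $\gamma_n=u_n/U_n$. Then $\gamma_1=1$, $|\gamma_n|\le5/n$, and (1) gives
$$f_n=U_n^{-1}\sum_{k\le n}u_kZ_k(\cdot,X_k).$$
Up to time $n$ we have $d\le C\log n$. By (7), a complete block starting at time $k$ contributes at most $Cd/k$ to $\|U_n(\mathbb Ef_n-f)\|_\infty$. An incomplete last block contributes at most $Cd^2$. Hence
$$\|\mathbb Ef_n-f\|_\infty^2\le C(\log n)^4/n^2\le Cr_n(q).$$
By independence and (A1),
$$\int_0^1Var[f_n(x)]\,dx\le\frac{25A}n\max_{k\le n}\|Z_k\|^2\le Cr_n(q),$$
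since the right side of (5) increases with $d$. This proves Part 1.

For Part 2, take $q=1$ and replace every $T_m$ by $2T_{2m}-T_m$. The variance bound still follows from (5). For the bias, the operator $2V_{2m}-V_m$ has norm at most $3$, and
$$2B_{2m}G-B_mG=G+\sum_{i\ge1}(2^{1-i}-1)m^{-i}G_i.$$
Since $|2^{1-i}-1|\le1$, the proof of (7) and the block argument apply as before. ∎

### A.3 Proof of Proposition 2

We use Möbius inversion of Riemann sums, as in Wintner (1945). For $l\ge1$ let $G_l(y)=\cos(2\pi ly)-1$, which vanishes at $0$ and $1$. Integration by parts gives
$$\iint\big(x-\tfrac12\big)(T_m(x,y)-1)G_l'(y)\,dx\,dy=-\int_0^1B_mG_l=-\frac1{m+1}\sum_{k=0}^mG_l(k/m)=\frac m{m+1}\big(1-\mathbb I\{m\mid l\}\big).$$
Fix $j\ge2$ and put $g=\sum_{l\mid j}\mu(j/l)G_l'$, where $\mu$ is the Möbius function. We have $\sum_{l\mid j}\mu(j/l)=0$ and $\sum_{l\mid j}\mu(j/l)\mathbb I\{m\mid l\}=\mathbb I\{m=j\}$. Consequently
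$$\iint\big(x-\tfrac12\big)K^\circ(x,y)g(y)\,dx\,dy=-\frac j{j+1}c_j.$$
By orthogonality, $\|g\|_2^2\le2\pi^2\sum_{l\mid j}l^2\le\pi^4j^2/3$. Also $\|x-\frac12\|_2^2=1/12$. The Cauchy–Schwarz inequality gives $|c_j|\le\frac{\pi^2}6(j+1)\|K^\circ\|\le3j\|K^\circ\|$. ∎

### A.4 Proof of Theorem 2

To $K=\sum c_mT_m$ we attach the rational function
$$\rho_K(t)=\sum_{m\ge2}c_m\frac{m-1}{m+t}.$$
Small bias forces $\rho_K$ to be close to $1$ for moderate $t$, and small variance forces it to be small for large $t$. We show that the transition cannot happen too early.

For $\operatorname{Re}t>0$ and $j\ge1$, define
$$W_j(t)=\prod_{l=2}^j(1+l/t)^{-1},\qquad\alpha_j(t)=W_j(t)-W_{j+1}(t)=\frac{j+1}tW_{j+1}(t).$$
Then $W_1=1$ and $\sum_j\alpha_j(t)=1$. The numbers $s_j=W_j(t)\lambda_j(m)\,m/(m+t)$ satisfy $s_j-s_{j+1}=\alpha_j(t)\lambda_j(m)$ and vanish for $j\ge m$. Since $s_1=(m-1)/(m+t)$, summation gives
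$$\rho_K(t)=\sum_{j\ge1}\alpha_j(t)\phi_K(j).\tag{8}$$
Put $\tau=|t|^2/\operatorname{Re}t\ge|t|$. From $|1+l/t|\ge1+l/\tau$ we get
$$|\alpha_j(t)|\le\frac{|t|}{\operatorname{Re}t}\,\alpha_j(\tau).\tag{9}$$

**Lemma 5.** *For $\operatorname{Re}t>0$ and $\operatorname{Re}z>0$:*

1. $|\rho_K(t)|\le\|K^\circ\|\,|t|^{3/4}/\operatorname{Re}t$;
2. $|\rho_K(z^2)|\le\|K^\circ\|\,|z|^{-1/2}(2|z|/\operatorname{Re}z)^q$ *if $K$ has width $q<\infty$;*
3. $|\rho_K(z^2)|\le C\|K^\circ\|\,(1+|z|)^6\,|z|/\operatorname{Re}z$ *for any width.*

*Proof.* (1) Since $1/W_{j+1}(\tau)\ge1+(j+1)^2/(2\tau)$, we have
$$0\le\alpha_j(\tau)\le\frac{j+1}{\tau+(j+1)^2/2}\le\tau^{-1/2}.$$
Thus $\sum_j\alpha_j(\tau)^2\le\tau^{-1/2}\le|t|^{-1/2}$. Combine (4), (8), (9) and the Cauchy–Schwarz inequality.

(2) By conjugation, assume $\operatorname{Im}z\ge0$. Consider
$$\Psi(z)=z^{1/2}\rho_K(z^2)\prod_{m:\,c_m\ne0}\frac{z-\mathrm i\sqrt m}{z+\mathrm i\sqrt m}.$$
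This function is holomorphic in the upper half-plane, continuous on its closure, and tends to $0$ at infinity. By Part 1 it is bounded by $\|K^\circ\|$ on the real axis, hence throughout the half-plane. Finally, $|z-\mathrm i\sqrt m|\ge\max(|z|,\sqrt m)\operatorname{Re}z/|z|$. So each factor of the product has modulus at least $\operatorname{Re}z/(2|z|)$.

(3) Let $I$ be the quadratic interpolant of $\rho_K$ at $1,2,3$. Part 1 gives $|I(t)|\le C\|K^\circ\|(1+|t|)^2$ on $\mathbb C$. The interpolation remainder is
$$\rho_K(t)-I(t)=-\sum_{m\ge2}c_m\frac{(m-1)(t-1)(t-2)(t-3)}{(m+1)(m+2)(m+3)(m+t)}.$$
Apply Proposition 2 and the inequality $|m+z^2|\ge m\operatorname{Re}z/|z|$. The remaining series is $\sum m^{-2}<\infty$. ∎

We also need a form of Hadamard's three circles theorem. Let $\mathbb D_R=\{|z-R|<R\}$. On this disc, $1\le|z|/\operatorname{Re}z\le2R/|z|$.

**Lemma 6.** *Let $0<a\le R$, $Q\ge1$, $b\ge0$ and $0<\varepsilon\le1$. Suppose that $F$ is holomorphic on $\mathbb D_R$ with $|F(z)|\le Q(2R/|z|)^b$, and that $|F(z)|\le\varepsilon$ for $|z-a|\le a/4$. Then*
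$$|F(z)|\le Q\,4^b\,\varepsilon^{a/(14R)}\qquad(|z-R|\le R/2).$$

*Proof.* The function $G(z)=Q^{-1}(z/2R)^bF(z)$ is bounded by $1$ on $\mathbb D_R$ and by $\varepsilon$ on the small disc. Put $u=z/R-1$ and $u_0=a/R-1$. The map
$$\omega=\frac{u-u_0}{1-u_0u}=\frac{R(z-a)}{(R-a)z+aR}$$
sends $\mathbb D_R$ onto the unit disc. If $|\omega|\le1/10$, then $|z-a|\le(|z|+a)/10$, so $|z-a|\le a/4$. If $|u|\le1/2$, then
$$2\log\frac1{|\omega|}\ge1-|\omega|^2=\frac{(1-u_0^2)(1-|u|^2)}{|1-u_0u|^2}\ge\frac a{3R}.$$
Since $6\log10<14$, the three circles theorem in the variable $\omega$ gives $|G(z)|\le\varepsilon^{a/(14R)}$. Finally, $2R/|z|\le4$. ∎

We now prove the theorem. Set
$$\ell=\log n,\qquad p=\min(q,\log\ell),\qquad a=\ell^{1/\beta-1/2},\qquad R=\delta a\ell/p,$$
where the constant $\delta\in(0,1]$ is chosen in Step 2. Suppose, for a contradiction, that some $\hat f\in\mathcal L_n(q)$ has $\mathcal R(\hat f)\le\delta r_n(q)/36$.

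Write $K=\sum_kK_k$, $\rho=\rho_K$, $\phi=\phi_K$ and $S=\sum_k\|K_k^\circ\|$. Lemma 1 and the Cauchy–Schwarz inequality give
$$S\le(pR^2)^{1/4}/6.\tag{10}$$
Summing Lemma 5 over $k$ shows that all three of its bounds hold for $\rho$, with $S$ in place of $\|K^\circ\|$.

**Step 1: $\rho(z^2)$ is close to $1$ near $z=a$.** Let $N=\lfloor(\ell/4\sigma)^{1/\beta}\rfloor$. For large $n$, Lemma 1 gives $|\phi(j)-1|\le n^{-1/5}$ for $1\le j\le N$. By (4), $|\phi(j)|\le S$ for all $j\ge1$.

If $|z-a|\le a/4$ and $t=z^2$, then $|t|\le2\operatorname{Re}t$ and $\tau\le4a^2$. By (8) and (9),
$$|\rho(z^2)-1|\le2n^{-1/5}+2(1+S)W_{N+1}(4a^2).$$
Since $N/a^2\le C$ and $N^2/a^2\ge c\ell$, we have
$$W_{N+1}(4a^2)\le\big(1+N/(8a^2)\big)^{-N/2}\le e^{-c\ell}.$$
As $S\le\ell^C$, it follows that for large $n$,
$$|\rho(z^2)-1|\le e^{-c_2\ell}\qquad(|z-a|\le a/4),$$
with $c_2$ independent of $\delta$ and $q$.

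**Step 2: propagation to $z=R$.** For $z\in\mathbb D_R$ put $\zeta=2R/|z|\ge1$. If $p=q$, then Part 2 of Lemma 5 and (10) give $|\rho(z^2)|\le p^{1/4}\zeta^{1/2}(2\zeta)^p$. If $p=\log\ell$, then Part 3 gives $|\rho(z^2)|\le CS(1+2R)^6\zeta\le\ell^C\zeta$. In both cases
$$|\rho(z^2)-1|\le e^{C_2p}\zeta^{2p},$$
with $C_2$ independent of $\delta$ and $q$.

Fix $\delta$ so small that $c_2/(14\delta)\ge C_2+\log16+1$. For large $n$ we have $a\le R$, and Lemma 6 gives $|\rho(z^2)-1|\le e^{-p}$ for $|z-R|\le R/2$. In particular,
$$|\rho(t)-1|\le e^{-p}\qquad(|t-R^2|\le R^2/4).\tag{11}$$

**Step 3: propagation in the variable $t$.** Let $R'=R^2\max(1,p/50)$. By (10), $S\le(50R')^{1/4}/6<R'^{1/4}/2$. Part 1 of Lemma 5 therefore gives
$$|\rho(R')|<1/2.\tag{12}$$
If $p\le50$, then $R'=R^2$, and (12) contradicts (11) because $p\ge1$.

If $p>50$, Part 1 also gives $|\rho(t)-1|\le2(2R'/|t|)^{5/4}$ on $\mathbb D_{R'}$. Apply Lemma 6 to $\rho-1$, with $(R^2,R')$ in place of $(a,R)$ and $\varepsilon=e^{-p}$. This yields
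$$|\rho(R')-1|\le2\cdot4^{5/4}e^{-50/14}<1/2,$$
which again contradicts (12). All thresholds on $n$ above depend only on $(\beta,\sigma,A)$, so the theorem holds with $c=\delta/36$. ∎

### A.5 Proof of Corollary 1

The first assertion combines Theorems 1 and 2. The minimax rate is classical, and we recall the argument. The Legendre projection estimator of degree $N$ has risk at most $AN/n+A^2e^{-2\sigma N^\beta}$. Taking $N=\lceil((\log n)/\sigma)^{1/\beta}\rceil$ gives the upper bound.

For the lower bound take $N=\lfloor((\log n)/4\sigma)^{1/\beta}\rfloor$. For large $n$, the $2^N$ functions $1+n^{-1/2}\sum_{j=1}^N\pm L_j$ are within $n^{-1/4}\le e^{-\sigma N^\beta}$ of $1$, so they belong to $\mathcal F$. Two of them that differ in one sign have $\chi^2$ divergence at most $8/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a risk of at least $cN/n$. ∎

## References

Ascoli, R. G. (2018), 'Limitations of Richardson extrapolation for kernel density estimation', arXiv:1812.08619.

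Butzer, P. L. (1953), 'Linear combinations of Bernstein polynomials', *Canadian Journal of Mathematics*, **5**, 559–567.

Cooper, S. and Waldron, S. (2000), 'The eigenstructure of the Bernstein operator', *Journal of Approximation Theory*, **105**, 133–165.

Derriennic, M. M. (1981), 'Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés', *Journal of Approximation Theory*, **31**, 325–343.

Ditzian, Z. and Totik, V. (1987), *Moduli of Smoothness*, Springer, New York.

Ehlich, H. and Zeller, K. (1964), 'Schwankung von Polynomen zwischen Gitterpunkten', *Mathematische Zeitschrift*, **86**, 41–44.

Guan, Z. (2016), 'Efficient and robust density estimation using Bernstein type polynomials', *Journal of Nonparametric Statistics*, **28**, 250–271.

Hoel, P. G. and Levine, A. (1964), 'Optimal spacing and weighting in polynomial prediction', *Annals of Mathematical Statistics*, **35**, 1553–1560.

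Igarashi, G. and Kakizawa, Y. (2014), 'On improving convergence rate of Bernstein polynomial density estimator', *Journal of Nonparametric Statistics*, **26**, 61–84.

Jiao, J., Han, Y. and Weissman, T. (2017), 'Bias correction with jackknife, bootstrap, and Taylor series', arXiv:1709.06183.

Leblanc, A. (2010), 'A bias-reduced approach to density estimation using Bernstein polynomials', *Journal of Nonparametric Statistics*, **22**, 459–475.

Low, G. H., Kliuchnikov, V. and Wiebe, N. (2019), 'Well-conditioned multiproduct Hamiltonian simulation', arXiv:1907.11679.

Mohammadipour, P. and Li, X. (2025), 'Reducing circuit depth in Lindblad simulation via step-size extrapolation', arXiv:2507.22341.

Ouimet, F. (2021), 'Asymptotic properties of Bernstein estimators on the simplex', *Journal of Multivariate Analysis*, **185**, 104784.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics*, **22**, 400–407.

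Schucany, W. R. and Sommers, J. P. (1977), 'Improvement of kernel type density estimators', *Journal of the American Statistical Association*, **72**, 420–423.

Slaoui, Y. and Jmaei, A. (2019), 'Recursive density estimators based on Robbins-Monro's scheme and using Bernstein polynomials', arXiv:1904.06675.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.

Wang, T. and Guan, Z. (2019), 'Bernstein polynomial model for nonparametric multivariate density', arXiv:1901.07515.

Wintner, A. (1945), *An Arithmetical Approach to Ordinary Fourier Series*, Baltimore.
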